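\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\problemname}{Target Associated $k$-Set}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{flushleft}
{\Large\textbf{The approximation threshold for discovering complementary alterations in cancer}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Alterations that serve the same function in a tumour tend to occur in different patients. The \problemname\ problem asks for at most $k$ genes whose alterations follow this pattern and are associated with a quantitative target. Sarto Basso, Hochbaum and Vandin proved that the problem is NP-hard, and that the greedy algorithm of their tool UNCOVER is a $k$-approximation.

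We determine the best approximation ratio achievable in polynomial time, including its leading constant. Let $\rho\ge1$ bound the total penalty of a gene divided by the weight of the best single gene. We prove that approximating the problem within $(1-\eps)\sqrt{\rho k/2}$ is NP-hard, for $\rho$ constant or any fixed power of $k$ with exponent below one. This holds with targets in $\{-1,1\}$ and unit penalties. We also prove that the same greedy algorithm has ratio at most $\sqrt{\rho k/2}+\rho+1$, so it is asymptotically optimal. For the Dendrix score the threshold is therefore $(1+o(1))\sqrt{k/2}$. In terms of the number $m$ of samples, the optimal exponent is $1/3$ for the Dendrix score and $1/2$ for general targets. All reductions are deterministic.

\section*{Introduction}

Mutual exclusivity is a standard signal in the search for cancer pathways. The Dendrix score~\cite{VUR} measures it by rewarding each patient covered by a gene set and charging for each repeated cover. Sarto Basso, Hochbaum and Vandin~\cite{SHV} extended the score by giving each sample a real target value, such as a drug response, and a penalty for repeated covers. Maximizing the extended score is the \problemname\ problem.

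The main theorem of~\cite{SHV} is that this problem is NP-hard. That theorem leaves room for an approximation scheme, while the guarantee proved there for the greedy algorithm is a factor $k$. We close this gap.

\subsection*{Related work}

The hardness proof in~\cite{SHV} observes that unit targets and penalties give the Maximum Weight Submatrix Problem (MWSP), which Vandin, Upfal and Raphael~\cite{VUR} proved NP-hard. We know of no earlier approximation threshold for either problem.

The objective is a coverage function minus a linear cost. Kleinberg, Papadimitriou and Raghavan~\cite{KPR} analysed greedy algorithms for objectives of this kind. Feige, Immorlica, Mirrokni and Nazerzadeh~\cite{FIMN} obtained tight ratios in terms of the relative cost of an optimal solution. For a monotone submodular $f$ and a linear cost $c$, without a cardinality constraint, Jin et al.~\cite{Jin} guarantee $f^*-c^*-c^*\ln(f^*/c^*)$, where $f^*,c^*$ are the values at an optimum. When $f^*$ is close to $c^*$ this is about $(f^*-c^*)^2/(2c^*)$, and the same quadratic term drives our analysis of the greedy algorithm. Ashley et al.~\cite{Ashley} approximate maximum profit coverage by reducing it to weighted set packing, and our capped greedy algorithm uses their idea.

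With very large penalties the problem contains set packing. The hardness of independent set~\cite{Hastad,Zuck} then gives the factors $k^{1-\eps}$ and $m^{1/2-\eps}$ (see~\cite{HKT}), so these two exponents are not new for unrestricted penalties. That argument says nothing about the Dendrix score, for which we show that both factors can be beaten, and it does not identify a leading constant.

Our reduction builds on the partition systems of Lund and Yannakakis~\cite{LY} and Feige~\cite{Feige}. The use of extractors and dispersers to derandomize hardness amplification follows Zuckerman~\cite{Zuck}. Their use to force edges inside small vertex sets goes back to Wigderson and Zuckerman~\cite{WZ}.

\subsection*{Our contribution}

We make three contributions. First, we strengthen NP-hardness to NP-hardness of approximation within $(1-\eps)\sqrt{\rho k/2}$ (Theorem~\ref{thm:hard}). The main step shows that it is hard to distinguish a set system with $k$ disjoint sets from one in which polynomially fewer sets already overlap as much as random sets would (Proposition~\ref{prop:overlap}). We obtain this with the exact constant, on a ground set of nearly optimal size. Second, we prove a matching guarantee for the greedy algorithm of~\cite{SHV} (Theorem~\ref{thm:greedy}). Third, we give an algorithm with ratio $O(\min\{\sqrt m,(\rho m)^{1/3}\})$ (Theorem~\ref{thm:m}), and the same reduction shows that its exponents are optimal. We also determine, up to lower-order terms in the exponent, the time needed to improve on the greedy ratio under the Exponential Time Hypothesis.

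\section*{Materials and methods}

We first define the problem and prove the hardness theorem. We then analyse the two algorithms that match it.

\subsection*{Computational problem}

An instance has a set $J$ of $m$ samples, a set $G$ of $n$ genes and an integer $k\ge1$. Gene $g$ is altered in the samples $A_g\subseteq J$. Sample $j$ has a rational target value $w_j$ and a rational penalty $p_j>0$. For $S\subseteq G$, let $\Gamma(S)=\bigcup_{g\in S}A_g$, let $c_S(j)$ count the genes of $S$ altered in $j$, and put
\[
W(S)=\sum_{j\in\Gamma(S)}\bigl(w_j-(c_S(j)-1)p_j\bigr).
\]

\medskip\noindent\textbf{The \problemname\ problem.} Find $S\subseteq G$ with $|S|\le k$ that maximizes $W(S)$.

\medskip
We write $W^*$ for the optimum. An algorithm has ratio $R$ if its output $S$ satisfies $W^*\le R\,W(S)$. Put $a_j=w_j+p_j$. For $X\subseteq J$, let $w(X)$, $p(X)$ and $a(X)$ denote the corresponding sums over $X$. Then
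\begin{equation}\label{eq:W}
W(S)=a(\Gamma(S))-\sum_{g\in S}p(A_g).
\end{equation}
We assume that $a_j\ge0$ for all $j$. This holds for the penalties used in~\cite{SHV}, where a negative sample is penalized by the magnitude of its target. Without the assumption no approximation is possible (Proposition~\ref{prop:sign}).

Let $W_1=\max\{0,\max_g w(A_g)\}$ be the best weight attainable with at most one gene. For $\rho\ge1$, call an instance \emph{$\rho$-bounded} if
\[
p(A_g)\le\rho W_1\qquad\text{for every gene $g$ with }w(A_g)>0.
\]
Every instance is $\rho$-bounded for some $\rho$, and the least such $\rho$ can be read off the data. The Dendrix score is the case $w_j=p_j=1$, which is $1$-bounded.

Throughout, $N$ is the number of clauses of a 3-CNF formula. It is assumed larger than a constant that depends on the fixed parameters, and asymptotic notation refers to $N\to\infty$. We write $(x)_+=\max\{x,0\}$.

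\begin{theorem}\label{thm:hard}
Fix $\eps\in(0,1)$ and rationals $\rho_0\ge1$ and $\lambda\in[0,1)$. There is a deterministic polynomial-time reduction from a 3-CNF formula to a \problemname\ instance and a number $\tau>0$ with the following properties, where $\rho=\rho_0k^\lambda$.
\begin{enumerate}
\item[(i)] The instance is $\rho$-bounded, with $p_j=1$ and $w_j\in\{-1,1\}$ for all $j$. If $\rho=1$, then $w_j=1$ for all $j$.
\item[(ii)] $k\ge N$, $\;k/\rho\le N^{2+\eps}$ and $m\le k^{1+\eps}\sqrt{\rho k}$.
\item[(iii)] If the formula is satisfiable, then $W^*>(1-\eps)\sqrt{\rho k/2}\;\tau$. Otherwise $W^*\le\tau$.
\end{enumerate}
In particular, approximating the problem within $(1-\eps)\sqrt{\rho k/2}$ on $\rho$-bounded instances is NP-hard.
\end{theorem}

The proof rests on a statement about set systems. For a family $(B_g)_{g\in G}$ of subsets of $J_0$ and $S\subseteq G$, define the \emph{overlap}
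\[
\omega(S)=\sum_{g\in S}|B_g|-\Bigl|\bigcup_{g\in S}B_g\Bigr|
=\sum_{j\in J_0}\bigl(|\{g\in S:j\in B_g\}|-1\bigr)_+ .
\]
The last expression shows that $\omega$ is monotone, and that $\omega(S\cup S')\ge\omega(S)+\omega(S')$ for disjoint $S,S'$.

\begin{proposition}\label{prop:overlap}
Fix rationals $\delta\in(0,1/10)$, $\theta\in(0,1/2]$ and $\alpha\in(0,\theta/10)$. From a 3-CNF formula one can construct in deterministic polynomial time integers $k,b$, a family $(B_g)_{g\in G}$ of $b$-element subsets of a set $J_0$, and a \emph{class} $x(g)\in[k]$ for each $g$, such that the following hold.
\begin{enumerate}
\item[(a)] $k\ge N$, $\;k^{\theta-3\alpha}\le N^{1+o(1)}$, $\;b\ge k^{1-\theta+\alpha}$ and $kb\le|J_0|\le k^{2-\theta+9\alpha}$.
\item[(b)] If the formula is satisfiable, then some $S$ with exactly one member of each class has $\omega(S)=0$.
\item[(c)] If it is unsatisfiable, then every $S$ with at most one member of each class and of size $r\in[k^{\theta-\alpha},k^{\theta+\alpha}]$ has
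\[
\omega(S)\ge(1-7\delta)\,\frac{br^2}{2k}.
\]
\end{enumerate}
\end{proposition}

The proof is given in the Supplementary Material. For comparison, $r\ll k$ random $b$-subsets of a set of size $kb$ have expected overlap about $br^2/(2k)$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Proposition~\ref{prop:overlap} with $\theta=(1-\lambda)/2$, $\delta<\eps/10$ and $\alpha<\eps\theta/20$. Put
\[
R=\sqrt{\rho k/2},\qquad \gamma=\lceil 2b/R\rceil,\qquad z=\lceil b/\rho\rceil,\qquad \tau=\frac{4z}{1-8\delta}.
\]
We have $R=\Theta(k^{1-\theta})$ and $\rho=\Theta(k^{1-2\theta})$. By (a), both $b/R$ and $b/\rho$ tend to infinity, so the two roundings change these quantities by factors $1+o(1)$. Also $z\le b$ and $\gamma\le b$.

\emph{The instance.} The samples are $J_0$, a block $K_x$ of $\gamma$ new samples for each class $x$, and a block $C$ of $b$ new samples. Exactly $b-z$ samples of $C$ have target $-1$, and all other samples have target $1$. All penalties are $1$. Set
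\[
A_g=B_g\cup K_{x(g)}\cup C .
\]
Suppose $S$ has $r\ge1$ genes, from $\nu$ different classes. It covers $rb-\omega(S)+\gamma\nu+z$ positive samples. Positive samples have $a_j=2$, negative ones have $a_j=0$, and $p(A_g)=2b+\gamma$. So \eqref{eq:W} gives
\begin{equation}\label{eq:value}
W(S)=2z+\gamma(2\nu-r)-2\omega(S).
\end{equation}
Each single gene has weight $2z+\gamma$, and $2b+\gamma\le\rho(2z+\gamma)$. If $\rho=1$, then $z=b$ and there are no negative samples. This proves (i). Part (ii) follows from (a), since
\[
m\le3|J_0|\le k^{2-\theta+\eps}\le k^{1+\eps}\sqrt{\rho k},
\qquad
k/\rho\le k^{2\theta}\le N^{2\theta/(\theta-3\alpha)+o(1)}\le N^{2+\eps}.
\]

\emph{Satisfiable formulas.} By (b), \eqref{eq:value} and $k/R=2R/\rho$,
\[
W^*\ge\gamma k\ge\frac{4bR}{\rho}=(1-o(1))(1-8\delta)R\tau>(1-\eps)R\tau .
\]

\emph{Unsatisfiable formulas.} Let $S$ be optimal. We may assume that it has $r\ge1$ genes. If two of them shared a class, deleting one would increase \eqref{eq:value}. Hence $\nu=r$ and
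\[
W(S)=2z+\gamma r-2\omega(S).
\]
Let $r_1=\lfloor k^{\theta+\alpha}\rfloor$. There are three cases.

If $r<k^{\theta-\alpha}$, then $\gamma r=O(bk^{2\theta-1-\alpha})=o(z)$, so $W(S)\le(2+o(1))z$.

If $k^{\theta-\alpha}\le r\le r_1$, then (c) and maximization of a quadratic in $r$ give
\[
W(S)\le2z+\gamma r-(1-7\delta)\frac{br^2}{k}
\le2z+\frac{\gamma^2k}{4(1-7\delta)b}
=2z+\frac{(2+o(1))z}{1-7\delta}.
\]

If $r>r_1$, then $S$ contains at least $r/(2r_1)$ disjoint subsets of size $r_1$. Applying (c) to each gives $2\omega(S)\ge(1-7\delta)\,r\,br_1/(2k)$. Since $br_1/k=\Theta(k^\alpha\gamma)$, this exceeds $\gamma r$, so $W(S)\le2z$.

In each case $W(S)\le\tau$.
\end{proof}

The theorem also covers two conventions in the literature. If exactly $k$ genes must be chosen, as in the original MWSP, add $k$ genes with no alterations. If targets must have mean $0$ and variance $1$, as in UNCOVER, add unaltered samples of target $-1$ until the targets sum to zero. This at most doubles $m$, and UNCOVER's rule for penalties then gives $p_j=1$.

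\subsection*{Greedy algorithm}

Starting from the empty set, the algorithm of~\cite{SHV} repeatedly adds a gene that maximizes
\[
\operatorname{gain}(g\mid S)=a(A_g\setminus\Gamma(S))-p(A_g).
\]
It stops after $k$ stages, or earlier if no gain is positive. For $g\notin S$ the gain equals $W(S\cup\{g\})-W(S)$, and for $g\in S$ it is at most $0$. Let $\hat S$ be the output. The bound $\kappa$ below is that of~\cite{SHV}, and the second bound is new.

\begin{theorem}\label{thm:greedy}
On a $\rho$-bounded instance, every $T\subseteq G$ of size $\kappa\le k$ satisfies
\[
W(T)\le\min\Bigl\{\kappa,\ \sqrt{\rho\kappa/2}+\rho+1\Bigr\}\,W(\hat S).
\]
In particular, the greedy algorithm has ratio at most $\sqrt{\rho k/2}+\rho+1$.
\end{theorem}

\begin{proof}
Assume $\kappa\ge1$ and write $F=W(\hat S)$. Let $S_i$ be the solution after $i$ stages, with $S_i=\hat S$ once the algorithm has stopped, and let $\Delta_{i+1}=W(S_{i+1})-W(S_i)\ge0$. Then $\Delta_1=W_1\le F$. For $0\le i<k$, the greedy rule and $a_j\ge0$ give
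\begin{equation}\label{eq:step}
\kappa\Delta_{i+1}\ge\sum_{g\in T}\operatorname{gain}(g\mid S_i)\ge W(T)-a(\Gamma(S_i)).
\end{equation}
Taking $i=0$ shows that $W(T)\le\kappa W_1\le\kappa F$. This is the first bound, and it also settles the case $W_1=0$.

Every selected gene has $w(A_g)=\operatorname{gain}(g\mid\emptyset)>0$, because gains never increase. So it has $p(A_g)\le\rho W_1$, and \eqref{eq:W} yields
\[
a(\Gamma(S_i))\le F+i\rho W_1 .
\]
Put $Y=(W(T)-F-\rho W_1)_+$. By \eqref{eq:step}, for $1\le i<\kappa$ we have
\[
\kappa\Delta_{i+1}\ge\bigl(Y-(i-1)\rho W_1\bigr)_+ .
\]
The right side vanishes for $i\ge\kappa$, since $W(T)\le\kappa W_1$ and $\rho\ge1$. Summing, comparing with an integral, and applying the inequality of arithmetic and geometric means,
\[
F\ge W_1+\frac1\kappa\sum_{i\ge0}(Y-i\rho W_1)_+
\ge W_1+\frac{Y^2}{2\rho\kappa W_1}
\ge\frac{Y}{\sqrt{\rho\kappa/2}} .
\]
Therefore $W(T)\le Y+F+\rho W_1\le(\sqrt{\rho\kappa/2}+1+\rho)F$.
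\end{proof}

\subsection*{Capped greedy algorithm}

When $k$ is large compared with $m$, it helps to limit the number of samples credited to one gene. The \emph{capped greedy algorithm} with cap $s$ runs for at most $k$ rounds. Initially no sample is claimed. In each round it finds a gene $g$ and a set $T\subseteq A_g$ of at most $s$ unclaimed samples that maximize $a(T)-p(A_g)$. For a given $g$, the best $T$ is found by sorting. If the maximum is positive, the algorithm selects $g$ and claims $T$. Otherwise it stops. A gene may be selected more than once, and the output is the set of selected genes.

\begin{theorem}\label{thm:m}
Run the greedy algorithm and the capped greedy algorithm for each $s\in[m]$, and return the best solution. On $\rho$-bounded instances this has ratio at most
\[
3\min\{\sqrt m,\ (\rho m)^{1/3}\}+3 .
\]
\end{theorem}

\begin{proof}
Let $F$ be the weight returned and let $S^*$ be optimal. Partition $\Gamma(S^*)$ into sets $T_g\subseteq A_g$, $g\in S^*$, and put $v_g=a(T_g)-p(A_g)$. Then $W^*=\sum_{g\in S^*}v_g$. Fix $s$. Call $g$ \emph{large} if $|T_g|>s$, and \emph{small} otherwise.

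There are at most $\min\{k,m/s\}$ large genes. By \eqref{eq:W}, the set of large genes has weight at least $\sum_{g\text{ large}}v_g$. Theorem~\ref{thm:greedy} gives
\[
\sum_{g\text{ large}}v_g\le\min\Bigl\{m/s,\ \sqrt{\rho m/(2s)}+\rho+1\Bigr\}F .
\]

Let $u_1,u_2,\dots$ be the positive maxima found with cap $s$. The claimed sets are disjoint and penalties are positive, so $\sum_iu_i\le F$. Consider a small gene $g$ with $v_g>0$. If a sample of $T_g$ is ever claimed, charge $g$ to the first round $i$ in which this happens. The pair $(g,T_g)$ was available in that round, so $v_g\le u_i$. Each round receives at most $s$ charges, because the sets $T_g$ are disjoint. If no sample of $T_g$ is ever claimed, then all $k$ rounds take place and each has $u_i\ge v_g$. Hence $v_g\le F/k$, and there are at most $k$ such genes. Altogether
\[
\sum_{g\text{ small}}v_g\le(s+1)F .
\]

If $\rho\ge\sqrt m$, take $s=\lceil\sqrt m\rceil$ to get $W^*\le(2\sqrt m+2)F$. Otherwise $\phi=(\rho m)^{1/3}$ lies between $\rho$ and $\sqrt m$, and $s=\lceil\phi\rceil$ gives
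\[
W^*\le\bigl(\phi+2+\phi/\sqrt2+\rho+1\bigr)F\le(3\phi+3)F .\qedhere
\]
\end{proof}

\section*{Results and discussion}

\subsection*{Approximation thresholds}

\begin{corollary}\label{cor:table}
For every fixed small $\eps>0$, the ratios in the middle column of Table~\ref{tab} are achievable in polynomial time, and those in the last column are NP-hard to achieve. The hardness holds even for arbitrarily large $k$, with $w_j\in\{-1,1\}$ and $p_j=1$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{\textbf{Approximability of the \problemname\ problem.} In the middle two rows, $\rho=\rho_0k^\lambda$ as in Theorem~\ref{thm:hard}.}
\label{tab}
\medskip
\begin{tabular}{lll}
\hline
Instances & Achievable & NP-hard\\
\hline
Dendrix score & $\sqrt{k/2}+2$ & $(1-\eps)\sqrt{k/2}$\\
 & $3m^{1/3}+3$ & $m^{1/3-\eps}$\\
$\rho$-bounded & $\sqrt{\rho k/2}+\rho+1$ & $(1-\eps)\sqrt{\rho k/2}$\\
 & $3(\rho m)^{1/3}+3$ & $(\rho m)^{1/3-\eps}$\\
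General & $k$ \ (from \cite{SHV}) & $k^{1-\eps}$\\
 & $3\sqrt m+3$ & $m^{1/2-\eps}$\\
\hline
\end{tabular}
\end{table}

\begin{proof}
The upper bounds are Theorems~\ref{thm:greedy} and~\ref{thm:m}. The instances of Theorem~\ref{thm:hard} have gap $\Omega(\sqrt{\rho k})$ and satisfy $\rho m\le(\rho k)^{3/2+\eps}$. Thus $(\rho m)^{1/3-\eps}\le(\rho k)^{1/2-\eps}$, which is smaller than the gap. This proves the first four rows. For the last two, take $\eps$ rational and $\rho=k^{1-\eps}$. The gap is then $\Omega(k^{1-\eps/2})$ and $m\le k^{2+\eps/2}$, so $m^{1/2-\eps}\le k^{1-\eps}$ is smaller than the gap.
\end{proof}

For $\rho=\rho_0k^\lambda$ with $\lambda<1$ we have $\rho+1=o(\sqrt{\rho k})$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm therefore improves on the greedy guarantee by a constant factor. The table also shows that general targets are strictly harder to approximate than the Dendrix score, from which their NP-hardness was first derived.

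\subsection*{Time needed to improve on the greedy algorithm}

We use the Exponential Time Hypothesis (ETH) in its sparsified form~\cite{IPZ}: satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$.

\begin{corollary}
Consider $\rho$-bounded instances with $\rho=\rho_0k^\lambda$ as in Theorem~\ref{thm:hard}. For every constant $C\ge1$, ratio $\sqrt{\rho k}/C+1$ is achievable in time $n^{O(\sqrt{k/\rho})}$ times a polynomial in the input size. Under ETH, for every $\eps\in(0,1/2)$, ratio $(1-\eps)\sqrt{\rho k/2}$ is not achievable for large $k$ in time $2^{(k/\rho)^{1/2-\eps}}$ times a polynomial.
\end{corollary}

\begin{proof}
By \eqref{eq:W}, $W(S\cup S')\le W(S)+W(S')$ for disjoint $S,S'$. So the best set of at most $t$ genes has ratio $\lceil k/t\rceil$. Take $t=\min\{k,\lceil C\sqrt{k/\rho}\rceil\}$ and enumerate. For the lower bound, Theorem~\ref{thm:hard}(ii) gives $(k/\rho)^{1/2-\eps}\le N^{1-\eps}$, so such an algorithm would contradict ETH.
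\end{proof}

\subsection*{The assumption on penalties}

The formal problem statement in~\cite{SHV} requires only $p_j>0$. In that generality no ratio is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}\label{prop:sign}
If $w_j+p_j<0$ is allowed, then deciding whether $W^*>0$ is NP-hard, even with unit penalties.
\end{proposition}

\begin{proof}
We reduce from finding a clique on $\ell\ge2$ vertices in a simple graph. Let $k=\binom\ell2$. The samples are the vertices and the edges. The genes are the edges, with $A_e=\{e,u,v\}$ for $e=uv$. Give edges target $2k+5$ and vertices target $-(k+1)(\ell-1)-1$. A nonempty set $S$ of at most $k$ edges touching $\nu$ vertices has
\[
W(S)=(k+1)\bigl(2|S|-(\ell-1)\nu\bigr)+|S| .
\]
Since $2|S|\le\min\{\nu(\nu-1),\ell(\ell-1)\}$, the bracket is $0$ if $S$ is the edge set of an $\ell$-clique, and at most $-1$ otherwise. So $W(S)>0$ exactly in the first case.
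\end{proof}

\section*{Conclusion}

The approximation threshold of the \problemname\ problem is $(1+o(1))\sqrt{\rho k/2}$, and the greedy algorithm of UNCOVER attains it. This holds for the Dendrix score and for every $\rho=\rho_0k^\lambda$ with $\lambda<1$. The lower bounds concern worst-case instances with large $k$, so they are consistent with the good performance reported in~\cite{SHV} for small $k$. Our bounds in terms of $m$ are tight only up to a factor $m^\eps$. We also leave open the leading constant when $\rho=k^{1-o(1)}$.

\newpage
\appendix
{\huge Supplementary Material}

\bigskip
We prove Proposition~\ref{prop:overlap}. The constants $\delta,\theta,\alpha$ are fixed as in its statement. Distances between distributions are in total variation. Apart from the prime number theorem, we use two published results.

\paragraph{Label Cover (Moshkovitz and Raz~\cite{MR}; see also~\cite{Mos}).}
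An instance consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma,\Lambda$ and a map $\pi_e:\Sigma\to\Lambda$ for each edge $e$. A labelling assigns elements of $\Sigma$ to $U$ and elements of $\Lambda$ to $V$. It satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. For every fixed $\delta>0$, there is a deterministic polynomial-time reduction from 3-CNF formulas to instances of size $N^{1+o(1)}$ with these properties:
\begin{itemize}
\item All vertices of $U$ have the same degree $d_U$, and all vertices of $V$ have the same degree $d_V$. The degrees and alphabet sizes are bounded in terms of $\delta$.
\item If the formula is satisfiable, some labelling satisfies every edge. Otherwise every labelling satisfies at most $\delta|E|$ edges.
\end{itemize}
By taking disjoint copies if necessary, we assume $|U|\ge N$. The nearly linear size is needed only for the upper bound on $k$ used in the ETH result.

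\paragraph{Extractors (Zuckerman~\cite{Zuck}).}
For all constants $0<\beta'<\beta<1$ and $\eta>0$ and all large $\ell$, there is a polynomial-time computable map $\operatorname{Ext}:\{0,1\}^\ell\times[D]\to\{0,1\}^{\ell'}$, with $D=O(\ell)$ and $\ell'\ge\beta'\ell$, that has the following property. If $X\subseteq\{0,1\}^\ell$ and $|X|\ge2^{\beta\ell}$, then the image of the uniform distribution on $X\times[D]$ is within $\eta$ of uniform.

\medskip
We first adapt the extractor so that no output is overloaded.

\begin{lemma}\label{lem:sampler}
Given a sufficiently large set $U$, one can construct in time $|U|^{O(1)}$ integers $k=\Theta(|U|^{1/(\theta-3\alpha)})$ and $D=O(\log k)$, and a map $\psi:[k]\times[D]\to U$, such that:
\begin{enumerate}
\item[(1)] every $u\in U$ has at most $(1+\delta)kD/|U|$ preimages;
\item[(2)] if $X\subseteq[k]$ and $|X|\ge k^{\theta-\alpha}$, then the image of the uniform distribution on $X\times[D]$ is within $\delta$ of uniform on $U$.
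\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=\delta^2/16$, and let $\ell$ be least with $2^{(\theta-3\alpha)\ell}\ge|U|/\eta$. Take the extractor with $\beta=\theta-2\alpha$ and $\beta'=\theta-3\alpha$, and reduce its output modulo $|U|$. This adds at most $|U|/2^{\ell'}\le\eta$ to the error. We obtain a table with $2^\ell$ rows, $D$ columns and entries in $U$. In any set of at least $2^{\beta\ell}$ rows, a random entry is within $2\eta$ of uniform.

Apply this to the set of all rows, and let $H=\lceil2^\ell D/|U|\rceil$. The occurrences of elements in excess of $H$ number at most $2\eta2^\ell D$ in total. Since $H|U|\ge2^\ell D$, we can change that many entries so that each element occurs at most $H$ times. Now delete every row with more than $\delta D/2$ changed entries. This removes at most a fraction $4\eta/\delta=\delta/4$ of the rows. Let $\psi$ be the remaining table and $k\ge(1-\delta/4)2^\ell$ its number of rows.

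As $2^\ell D/|U|\to\infty$, we have $H\le(1+\delta)kD/|U|$, which gives (1). For large $\ell$ we have $k^{\theta-\alpha}\ge2^{\beta\ell}$. So the distance in (2) is at most $2\eta+\delta/2\le\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
Construct the Label Cover instance with soundness $\delta$, and apply Lemma~\ref{lem:sampler} to $U$. Then $|U|$ and $|V|$ are both $\Theta(k^{\theta-3\alpha})$. Put
\[
h=\frac{d_VkD}{|U|}=\frac{d_UkD}{|V|}=\Theta(Dk^{1-\theta+3\alpha}),\qquad t=\lceil k^{5\alpha}\rceil .
\]
Choose a prime $q$ with $(1+\delta)h\le q\le(1+2\delta)h$. It exists for large $N$ and can be found by trial division. Since $q\ge\sqrt k\ge\max\{t,|\Lambda|\}$, we may regard $\Lambda$ as a subset of $\mathbb F_q$ and fix a set $Z\subseteq\mathbb F_q$ of size $t$.

\medskip\noindent\emph{The ground set.}
Let $\mathcal P$ be the set of polynomials $P(\xi)=P_0+P_1\xi+P_2\xi^2$ over $\mathbb F_q$ with $P_2\in Z$, and let $J_0=V\times\mathcal P$. For $v\in V$, $\beta\in\Lambda$ and $i\in\mathbb F_q$, the \emph{cell} at $v$ with label $\beta$ and address $i$ is
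\[
L(v,\beta,i)=\{(v,P):P\in\mathcal P,\ P(\beta)=i\}.
\]
Each cell has $qt$ points, and cells at different vertices are disjoint. For cells at one vertex, interpolation gives three facts:
\begin{enumerate}
\item[(C1)] cells with the same label and different addresses are disjoint;
\item[(C2)] two cells with different labels share exactly $t$ points;
\item[(C3)] three cells with pairwise different labels share at most one point.
\end{enumerate}

\medskip\noindent\emph{The sets.}
A \emph{slot} of class $x\in[k]$ is a triple $(x,y,e)$, where $y\in[D]$ and $e$ is an edge incident to $\psi(x,y)$. The slot lies at the endpoint of $e$ in $V$. Each class has $d_UD$ slots. By Lemma~\ref{lem:sampler}(1), at most $(1+\delta)h\le q$ slots lie at any one vertex. We can therefore give the slots at each vertex distinct addresses in $\mathbb F_q$.

A tuple $\sigma\in\Sigma^D$ gives the slot $(x,y,e)$ the label $\pi_e(\sigma_y)$. Let $G$ consist of the pairs $g=(x,\sigma)$ for which any two slots of class $x$ at the same vertex receive the same label, and set $x(g)=x$. Each slot of class $x$ now has a vertex, a label and an address, so it determines a cell. Let $B_g$ be the union of these cells. They are pairwise disjoint by (C1), so
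\[
|B_g|=b:=d_UDqt .
\]

\medskip\noindent\emph{Proof of (a).}
We have $|G|\le k|\Sigma|^D=k^{O(1)}$. The bounds on $k$ follow from $N\le|U|\le N^{1+o(1)}$. Moreover,
\[
b\ge qt=\Omega(k^{1-\theta+8\alpha}),\qquad
kb=|V|hqt\le|V|q^2t=|J_0|=O(k^{2-\theta+8\alpha}\log^2k).
\]
This proves (a) and shows that the construction takes polynomial time.

\medskip\noindent\emph{Proof of (b).}
Take a labelling that satisfies every edge. For each $x$, let $\sigma_y$ be the label of $\psi(x,y)$. Every slot at a vertex $v$ then receives the label of $v$, so each of these $k$ pairs $(x,\sigma)$ belongs to $G$. Their cells at $v$ have a common label and distinct addresses. By (C1), the $k$ sets are pairwise disjoint.

\medskip\noindent\emph{Proof of (c).}
Let $S$ be as in (c). Its members have different classes, so the cells belonging to its members are all distinct. Thus $\omega(S)$ is the overlap of this family of cells. We bound it from below by the overlap of a balanced subfamily.

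Assign each pair $(g,y)\in S\times[D]$ to the vertex $\psi(x(g),y)\in U$. Let $Q=\lceil rD/|U|\rceil$. At each vertex of $U$, retain $Q$ of the assigned pairs, or all of them if there are fewer. By Lemma~\ref{lem:sampler}(2), at least $(1-\delta)rD$ pairs are retained. For each retained pair $(g,y)$, retain the $d_U$ cells of $g$ that come from the slots $(x(g),y,e)$.

Let $n_{v\beta}$ be the number of retained cells at $v$ with label $\beta$, and let $n_v=\sum_\beta n_{v\beta}$. Put
\[
\mu=\frac{d_VrD}{|U|}=\frac{rh}{k},\qquad M=d_VQ .
\]
Then
\begin{equation}\label{eq:mass}
n_v\le M\quad\text{for all }v,\qquad \sum_vn_v\ge(1-\delta)rDd_U=(1-\delta)\mu|V| .
\end{equation}
The range of $r$ implies that $rD/|U|$ is $\Omega(k^{2\alpha})$ and $O(k^{4\alpha}\log k)$. For large $N$ it follows that
\begin{equation}\label{eq:M}
M^2\le2\mu^2\qquad\text{and}\qquad M\le\delta t .
\end{equation}

We next show that few pairs of retained cells at a vertex share a label. Label the vertices of the Label Cover instance independently at random. A vertex $u\in U$ chooses each of its retained pairs $((x,\sigma),y)$ with probability $1/Q$, and then takes the label $\sigma_y$. A vertex $v\in V$ chooses each label $\beta$ with probability $n_{v\beta}/M$. In both cases any remaining probability goes to an arbitrary label.

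Each retained cell at $v$ corresponds to an edge $e=(u,v)$ together with a retained pair at $u$. So the expected number of edges $e=(u,v)$ at $v$ for which $\pi_e$ sends the label of $u$ to $\beta$ is at least $n_{v\beta}/Q$. By independence, the expected number of satisfied edges is at least $\sum_{v,\beta}n_{v\beta}^2/(MQ)$. It is also at most $\delta|E|=\delta d_V|V|$, since the formula is unsatisfiable. Hence
\[
\sum_{v,\beta}n_{v\beta}^2\le\delta|V|M^2\le2\delta|V|\mu^2 .
\]
Let $e_v=\frac12(n_v^2-\sum_\beta n_{v\beta}^2)$ be the number of unordered pairs of retained cells at $v$ with different labels. By \eqref{eq:mass} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pairs}
\sum_ve_v\ge\tfrac12\bigl((1-\delta)^2-2\delta\bigr)|V|\mu^2\ge\tfrac12(1-4\delta)|V|\mu^2 .
\end{equation}

It remains to convert these pairs into overlap. Every integer $c\ge0$ satisfies
\[
(c-1)_+\ge\binom c2-\binom c3 .
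\]
One checks this directly for $c\le4$, and the right side is nonpositive for $c\ge5$. Let $c$ be the number of retained cells containing a point, and sum the inequality over the points of $\{v\}\times\mathcal P$. By (C1) and (C2), the terms $\binom c2$ sum to exactly $te_v$. By (C1) and (C3), the terms $\binom c3$ sum to at most the number of triples of cells with pairwise different labels. This number is at most $n_ve_v\le\delta te_v$, by \eqref{eq:mass} and \eqref{eq:M}. Summing over $v$ and using \eqref{eq:pairs},
\[
\omega(S)\ge(1-\delta)\,t\sum_ve_v\ge\tfrac12(1-5\delta)\,t|V|\mu^2 .
\]
Finally, $|V|h=d_UkD$ and $q\le(1+2\delta)h$ give
\[
t|V|\mu^2=\frac{t\,d_UDh\,r^2}{k}=\frac hq\cdot\frac{br^2}{k}\ge(1-2\delta)\frac{br^2}{k}.
\]
Therefore $\omega(S)\ge(1-7\delta)br^2/(2k)$.
\end{proof}

\end{document}
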